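# Fictitious Play Is a Universal Computer on an Open Set of Network Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Six players sit on a fixed tree and follow discrete, simultaneous fictitious play. Each payoff depends only on the player's own strategy and those of his neighbours. We show that there is a nonempty open set of games on this tree in which every game simulates a universal machine. Each of these games has a strict equilibrium and a completely mixed one. At all sufficiently small step sizes, an input is represented by an open set of initial beliefs. From that set, beliefs converge to the strict equilibrium if the machine halts and to the mixed one otherwise. Equilibrium selection is therefore undecidable in every rational game of the open set. For Gaussian polymatrix games on the tree, of a suitable fixed size, the probability of converging from uniform beliefs to a strict equilibrium is an uncomputable number. All payoffs may be perturbed, but the network must be kept.

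**Keywords:** Fictitious Play, Equilibrium Selection, Undecidability, Bounded Rationality.

## 1. INTRODUCTION

One reason for giving a game a dynamics is to explain which equilibrium gets played. Gottinger's *Game Dynamics and Bounded Rationality* starts from the hope that initial beliefs can be sorted into basins of attraction. It studies the fictitious play of Brown (1951) and Robinson (1951) as a simple habit of boundedly rational players, and finds the basins for nondegenerate 2×2 games.

We ask whether such a programme can succeed for typical larger games. Discarding exceptional payoffs often simplifies fictitious play, as in the continuous-time results of Krishna and Sjöström (1998) and Swenson, Murray and Kar (2018). We show that it does not make the basins of the discrete process computable. On one six-player tree there is a whole open set of games in which the players carry out arbitrary computations.

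The closest results on learning concern the replicator dynamics. Andrade, Frongillo and Piliouras (2022) prove it Turing complete, and Hirota (2026) gives an integer game with an uncomputable basin probability. These theorems concern exactly specified payoffs. Whether universality can survive perturbation is a question going back to Moore (1998); see Cotler and Rezchikov (2024) for obstructions. Graça, Campagnolo and Buescu (2008) and Graça and Zhong (2023) design systems on Euclidean space in which it does survive, because errors are contracted. Fictitious play has no such local contraction. Cumulative payoffs move essentially by translations, and an arbitrarily small change in the game adds an error at every step.

The proof has two ingredients.

The first is the spiral in Gottinger's 2×2 example. Its return map has derivative one at the equilibrium for *all* payoffs of matching pennies type. Equivalently, the cumulative payoffs have a conserved amplitude (see also Harris, 1998). We use two such amplitudes as unbounded counters.

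The second is a pair of players who run a finite automaton while repairing the drift in their own cumulative payoffs. This includes the drift of the strategies used for the repair. The idea of a machine that repairs itself is borrowed from fault-tolerant computation (Gács, 1986). Each individual repair is a one-bit feedback loop, as in delta-sigma modulation (Inose and Yasuda, 1963).

Section 2 gives the model and states the results. Section 3 describes a schedule of play for two players, and Section 4 constructs payoffs that enforce it robustly. Section 5 adds the counters. Section 6 proves the main results, and Section 7 concludes.

## 2. THE DISCRETE FICTITIOUS PLAY MODEL ON A NETWORK

**Definition.** A *game on a graph* is a finite game in which each payoff depends only on the strategies of the player and his neighbours (Kearns, Littman and Singh, 2001). It is *polymatrix* if each payoff is a sum of terms, one for each neighbour. For fixed strategy sets, the games on a graph form a vector space, which we give the maximum norm.

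Our graph is the following tree $\mathcal T$.

```
B1 --- A1 --- 1 --- A2 --- B2
              |
              2
```

**Definition.** A *discrete fictitious play* from beliefs $x(t_0)$, at an integer time $t_0\ge1$, is a sequence

$$x^{(i)}(t+1)=\frac{t\,x^{(i)}(t)+a^{(i)}(t)}{t+1},$$

where $a^{(i)}(t)$ is any pure best reply of player $i$ to $x(t)$.

Gottinger's process with step size $h$, started at time $n_0h$, is the case $t_0=n_0$. Small steps thus correspond to large $t_0$.

**Definition.** Give each player a reference strategy. Let $\Psi_G(x)$ list, for every other strategy of every player, its expected payoff minus that of the reference strategy. The *scores* at time $t$ are the entries of $t\Psi_G(x(t))$. Reference strategies have score zero.

**Lemma 2.1.** *If $G_0$ is polymatrix and $\|G-G_0\|<\rho$, then the scores of $G$ change in step $t$ by $\Psi_{G_0}(a(t))+O(\rho)$, uniformly over times and plays.*

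*Proof.* The map $\Psi_{G_0}$ is affine. The difference $\Psi_G-\Psi_{G_0}$ and its derivative are $O(\rho)$, and $x(t+1)-x(t)=O(1/t)$. ∎

A *two-counter machine* is a finite program acting on two nonnegative integers. It can increment a counter, test a counter for zero and decrement it if positive, or halt. There is such a machine whose set of halting inputs is undecidable (Minsky, 1967, Chapter 14).

**Theorem 2.2. Universality on an Open Set.** *For every two-counter machine $\mathcal M$ there are finite strategy sets, a nonempty open set $\mathcal U$ of games on $\mathcal T$, a pure profile $a^*$ and a constant $C$ with the following properties.*

*Every $G\in\mathcal U$ has $a^*$ as a strict equilibrium and has a unique completely mixed equilibrium $x^*(G)$. For every input $m=(m_1,m_2)$ and every $t_0\ge C(1+m_1+m_2)$ there is a nonempty open set of beliefs $\Omega(G,m,t_0)$ such that, for every discrete fictitious play starting there at time $t_0$:*

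1. *if $\mathcal M$ halts on $m$, then $a(t)=a^*$ for all large $t$;*
2. *otherwise $\|x(t)-x^*(G)\|=O(t^{-1/2})$.*

**Corollary 2.3.** *There is a nonempty open set of games on $\mathcal T$ such that, for each rational game in it, no algorithm decides from rational $(x(t_0),t_0)$ whether discrete fictitious play converges to $a^*$. This holds under any tie-breaking rule, even with the promise that beliefs converge to $a^*$ or to $x^*(G)$.*

**Corollary 2.4.** *For suitable fixed strategy sets, draw a polymatrix game on $\mathcal T$ with independent standard normal entries, and start discrete fictitious play from uniform beliefs at $t_0=1$. The probability of convergence to a strict equilibrium is not a computable real number.*

## 3. A SCHEDULE OF PLAY FOR TWO PLAYERS

Fix a finite automaton with state set $Q_0$. Once per period it reads two bits and changes state. Each state sets two switches to on or off, and some states are halting. Put $Q=Q_0\times\{0,1\}^3$. The extra coordinates will hold the two input bits and the result of the latest test.

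The construction depends on a large integer $J$. Put

$$\varepsilon=2^{-J},\qquad \lambda_j=1-2^{-j}.$$

"Polynomial" will mean bounded by a polynomial in $J$, for the fixed automaton.

### Tokens and words

A *token* is a pair consisting of a kind and a *colour* in $\mathbb Z_N$, with $N$ chosen below. The kinds are key, flag, ramp, one state kind for each $q\in Q$, two output kinds and a halting kind. Write $y_1,y_2$ and $*$ for the output and halting tokens of colour $0$.

Players 1 and 2 have the same strategy set. It contains a null strategy $o$, which is the reference strategy. For each token $s$ it also contains

- $u_s$ and $d_s$, of *weights* $1$ and $-1$, said to raise and lower $s$;
- $u_{s,j}$ and $d_{s,j}$, of weights $\lambda_j$ and $-\lambda_j$, for $1\le j\le J$.

The *words* of $s$ are

$$u_sd_s,\qquad u_{s,j}d_{s,j},\qquad u_{s,j}\,d_{s,j-1}\,u_{s,j}\,d_s,\qquad c_s=u_sd_{s,J},\tag{3.1}$$

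where $1\le j\le J$ and $d_{s,0}$ is omitted. The *fine* word $c_s$ has total weight $\varepsilon$. The others have total weight zero. Every initial segment of a word has weight in $[0,1]$.

Regard a word as its vector of letter counts. Modulo the words, each $d$ is minus the corresponding $u$, then $u_{s,j}=\lambda_ju_s$, and finally $\varepsilon u_s=0$. So the $2J+2$ words of $s$ are a basis for the span of its $2J+2$ strategies. Let $(\omega_c)$ be the basis dual to all the words, with $\omega_c(o)=0$. Then

$$\varepsilon\,\omega_{c_s}\ \text{ is the total weight of the letters belonging to }s.\tag{3.2}$$

For each $s$, fix a bijection $a\mapsto c(a)$ from its strategies to its words, with $c(d_{s,J})=c_s$.

Every non-null move in the schedule will belong to a copy of a word. Each player has his own copy of every token. Its *level* is the total weight of the letters of that token which he has played in still unfinished words. A token is *up* if its level is 1.

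### Cells

A period consists of $N$ *blocks* of $P$ *cells*. Here $P=O(J)$ is a multiple of 8, large enough to hold the program below. Cells are indexed cyclically by $\ell\in\mathbb Z_{NP}$, and $n(\ell)=\lfloor\ell/P\rfloor$ is the block of $\ell$.

Choose residues $g_{p,i}\in\mathbb Z_N$, for $p\in\{1,2\}$ and $i\in\mathbb Z_P$, such that

$$\sum k_{p,i}\,g_{p,i}\not\equiv k\pmod N\quad\text{for all integers with } 0<\sum|k_{p,i}|\le8,\ |k|\le8.\tag{3.3}$$

For a prime $N>17(4P+1)^8$, random residues violate each condition with probability $1/N$. A choice therefore exists with $N$ polynomial.

Player $p$ gives cell $\ell$ the colour $\chi_p(\ell)=n(\ell)+g_{p,\ell}$. His tokens of this colour are written $\mathrm{key}(\ell)$, $\mathrm{flag}(\ell)$, $\mathrm{ramp}(\ell)$ and $q(\ell)$. By (3.3), the set

$$I_p(\ell)=\{\chi_p(\ell-2),\chi_p(\ell-1),\chi_p(\ell),\chi_p(\ell+1),n(\ell)\}$$

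has five distinct elements.

Each cell has a *leader*, a *follower* and a length parameter $K\ge1$. An even cell and its successor share these data. The leader's *ramp move* raises $\mathrm{ramp}(\ell)$ if $\ell$ is even and lowers $\mathrm{ramp}(\ell-1)$ if $\ell$ is odd.

Cell $\ell$ begins in a state $q\in Q$ and passes a state $q'$ to the next cell. At its beginning each player has $\mathrm{key}(\ell-2)$, $\mathrm{key}(\ell-1)$, $\mathrm{key}(\ell)$ and $q(\ell)$ up. The moves are as follows.

| Step | Leader | Follower |
|---|---|---|
| $0$ | lower $\mathrm{key}(\ell-2)$ | lower $\mathrm{key}(\ell-2)$ |
| $1,\dots,K$ | ramp move | instruction, or $o$ |
| $K+1$ | ramp move | raise $\mathrm{flag}(\ell)$ |
| $K+2$ | raise $q'(\ell+1)$ | lower $\mathrm{flag}(\ell)$ |
| $K+3$ | ramp move | raise $q'(\ell+1)$ |
| $K+4$ | lower $q(\ell)$ | lower $q(\ell)$ |
| $K+5$ | raise $\mathrm{key}(\ell+1)$ | raise $\mathrm{key}(\ell+1)$ |

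The non-null moves other than instructions are *control moves*. They pair off into copies of words $u_sd_s$.

Only cells divisible by 8 may carry an instruction. It concerns a strategy $b$ of colour $n(\ell)$ and has one of two forms.

- **Play $b$.** The follower plays $b$ in steps $1,\dots,K$ if $q$ lies in a specified subset of $Q$, and plays $o$ otherwise.
- **Poll $b$.** Here $K=1$, and the schedule allows either $b$ or $o$. The *result* is 1 if $b$ is played and 0 otherwise.

After a poll, $q'$ is $q$ with its last coordinate replaced by the result. In other cells $q'$ is a specified function of $q$. By default a cell has $K=1$, no instruction and $q'=q$.

### The program

Put $K_c=4P$ if $c=u_sd_s$ for a state token $s$, and $K_c=1$ for all other words.

Block $n$ contains one *job* for each player $p$ and each strategy $a$ of colour $n$. The jobs run one after another. Let $ud$ be the word of the first or second type in (3.1) that contains $a$. The job has two halves.

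1. Player $p$ plays $u$ and then $d$, using one instruction for each. However, the instruction for $a$ is replaced by two: poll $a$, then play $a$ if the result was 0.
2. If the result was 1, the opponent plays $K_{c(a)}$ copies of $c(a)$, using one instruction of length $K_{c(a)}$ for each letter.

Thus $p$ completes exactly one copy of $ud$ whatever the result. A job has at most seven instructions, so $P=O(J)$ suffices.

The result of player 1's poll of $d_{y_r,J}$ is copied, in the next cell, into input bit $r$.

After its jobs, block 0 has a *closing section*, in which player 1 is the follower:

1. He raises $y_1$ and $y_2$, then lowers those whose switch is off.
2. Two long cells pass without an instruction.
3. He lowers the outputs whose switch is on.
4. One cell updates the automaton from the input bits.
5. If the new state is halting, he plays $u_*$ with $K=10$. We then say that the schedule *halts*.

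A period has a fixed number $\Pi$ of steps. Choose the long cells so that $\Pi\ge10^6$ and they occupy all but $\Pi/1000$ of the period. This is possible with $\Pi$ polynomial.

Until the schedule halts, it has the following properties.

- **(S1)** During cell $\ell$, the tokens of $p$ with nonzero level have colours in $I_p(\ell)$. Levels lie in $[0,\Pi]$, and those of keys, outputs and $*$ lie in $[0,1]$. Each player has at most $\Pi$ letters in unfinished words.
- **(S2)** In a cell with an instruction, the leader has no unfinished word of colour $n(\ell)$.
- **(S3)** Outside a fixed set of at most $\Pi/1000$ times modulo $\Pi$, player 1's level of $y_r$ is 1 if switch $r$ is on and 0 if it is off.

### Reading the schedule from the opponent's levels

A player can find his move in cell $\ell$ by taking the first applicable rule in a list, and playing $o$ if none applies. Conditions refer to the *opponent's* tokens and moves to his *own*. Let $\nu$ be the number of ramp moves made so far in the cell. It is an affine function of the leader's ramp level.

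Both lists begin:

1. If $\mathrm{key}(\ell-2)$ is up, lower $\mathrm{key}(\ell-2)$.
2. If no state token of cell $\ell$ is up, raise $\mathrm{key}(\ell+1)$.

The leader's list continues:

3. For each $q$: if $q(\ell)$ and some state token of cell $\ell+1$ are up, lower $q(\ell)$.
4. For each $q'$: if $\mathrm{flag}(\ell)$ is up and the next state is $q'$, raise $q'(\ell+1)$.
5. Make the ramp move.

The follower's list continues:

3. For each $q$: if $q(\ell)$ is up and $\nu=K+2$, lower $q(\ell)$.
4. For each $q'$: if $q'(\ell+1)$ is up, raise $q'(\ell+1)$.
5. If $\nu\ge K+1$, lower $\mathrm{flag}(\ell)$.
6. If $\nu\ge K$, raise $\mathrm{flag}(\ell)$.
7. If there is an instruction, poll $b$, or play $b$ if the state is in the specified subset.

Comparison with the table shows that these lists give the scheduled moves. A strategy occurs at most once in a list, and the lengths of the lists do not depend on $J$.

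Let $\bar p$ be the opponent of $p$. For a strategy $a$ of $p$, let $\mathcal L(a)$ be the set of cells in whose list it occurs. For $\ell\in\mathcal L(a)$, put $R(\ell,a)=I_{\bar p}(\ell)$ if $a$ is a control move there, and $R(\ell,a)=I_{\bar p}(\ell)\setminus\{n(\ell)\}$ otherwise. The rule for $a$ reads only colours in $R(\ell,a)$.

The next lemma says that different uses of one strategy do not interfere.

**Lemma 3.1.**

*(a) If $\chi_p(\ell'-1)$ and $\chi_p(\ell')$ both lie in $I_p(\ell)$, then $\ell'\in\{\ell-1,\ell,\ell+1\}$.*

*(b) For each strategy $a$ of $p$ and each cell $\ell$, at most one $\ell'\in\mathcal L(a)$ has $R(\ell',a)\cap I_{\bar p}(\ell)\ne\emptyset$.*

*Proof.* In each congruence below, (3.3) forces the $g$'s to cancel formally.

(a) The difference of the two colours has $g$-part $g_{p,\ell'}-g_{p,\ell'-1}$. As elements of $I_p(\ell)$, they must therefore be $\chi_p(k-1)$ and $\chi_p(k)$, with $k\in\{\ell-1,\ell,\ell+1\}$ and $k\equiv\ell'\pmod P$. Equality of the colours then gives $k=\ell'$.

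(b) Let $a$ have colour $v$. If $a$ is a control move in $\ell'$, then $v=\chi_p(\ell'+e)$, where $e\in\{-2,-1,0,1\}$ depends only on $a$. Up to an integer of absolute value at most 1, each element of $R(\ell',a)$ has the form

$$v-g_{p,\ell'+e}\qquad\text{or}\qquad v-g_{p,\ell'+e}+g_{\bar p,j}.$$

Different such cells have different positions modulo $P$, and so involve different $g_p$'s.

If $a$ is the instruction of $\ell'$, then $n(\ell')=v$. Up to such an integer, the elements are then $v+g_{\bar p,j}$ with $\ell'-2\le j\le\ell'+1$.

A difference of two elements of $I_{\bar p}(\ell)$ involves no $g_p$. Two distinct cells meeting this set must therefore both be instruction cells of block $v$. But their indices $j$ are at cyclic distance at least 5 modulo $P$, while the indices in $I_{\bar p}(\ell)$ are at distance at most 3. This is impossible. ∎

## 4. PAYOFFS THAT ENFORCE THE SCHEDULE

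Fix a player $p\in\{1,2\}$. Let $U$ be a vector indexed by the opponent's tokens, and let $\bar U$ be their actual levels before a step. Put

$$\gamma_\ell(U)=\tfrac12\big[U(\mathrm{key}(\ell-1))+U(\mathrm{key}(\ell))-U(\mathrm{key}(\ell+1))\big].$$

During cell $\ell$,

$$\gamma_\ell(\bar U)=1,\qquad |\gamma_{\ell'}(\bar U)|\le\tfrac12\quad(\ell'\ne\ell).\tag{4.1}$$

Indeed, a value above $1/2$ needs both positive keys to have nonzero level. By (S1) and Lemma 3.1(a), this leaves only $\ell'=\ell$ and $\ell'=\ell-1$. In the second case the negative key is up.

Within a cell, each condition in the lists says that an integer-valued affine function of $\bar U$ is nonnegative. For a conjunction, note that each part says that an integer quantity is at its maximum, and add these quantities. The result of a poll is affine too: it is the change in the polled token's level divided by the weight of $b$.

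Doubling and adding one gives a function which is at least 1 when the condition holds and at most $-1$ when it fails. Let $\Lambda\ge1$ be a polynomial bound for the absolute values of these functions in their cells. Multiply the $j$-th function from the end of a list by $(2\Lambda)^j$. Then multiply its constant term by $\gamma_\ell(U)$, which changes nothing during cell $\ell$. For a poll, use the zero function.

We obtain linear functions $f_{\ell,a}$ with polynomial coefficients, involving only colours in $R(\ell,a)$. Give $o$ the value zero. During cell $\ell$, the scheduled move beats every other listed move, and $o$, by at least 1. The only exception is a poll, where $b$ and $o$ tie at zero and the others are at most $-1$.

Choose a rational $\eta\in(0,1/100]$, with $1/\eta$ polynomial, such that $\eta|f_{\ell,a}(U)|\le1/100$ whenever $\|U\|_\infty\le\Pi$. Put $H=10NP$.

**Definition.** The *trigger* of $o$ is zero. The trigger of $a\ne o$ is

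$$T_a(U)=-1+\sum_{\ell\in\mathcal L(a)}\big(\gamma_\ell(U)+\eta f_{\ell,a}(U)\big)+\begin{cases}U(*)/3&a=u_*,\\-H\,U(s)&a=d_{s,J},\\0&\text{otherwise.}\end{cases}\tag{4.2}$$

In the maximum norm, the sum has Lipschitz constant at most $2NP$, and $T_a$ has Lipschitz constant at most $2H$.

**Lemma 4.1.** *At every step before halting, the moves allowed by the schedule have equal triggers $T_a(\bar U)$, exceeding all others by at least $\eta$. At a poll their common value is zero.*

*Proof.* By (S1) and Lemma 3.1(b), at most one summand in (4.2) is nonzero. If $a$ is not listed in the current cell $\ell$, then (4.1) gives

$$T_a(\bar U)\le-1+\tfrac12+\tfrac1{100}+\tfrac13<-\tfrac1{10}.$$

If $a$ is listed, the only summand is that of $\ell$. The last term vanishes by (S2), since $u_*$ and $d_{s,J}$ are listed only as instructions. Hence $T_a(\bar U)=\eta f_{\ell,a}(\bar U)$. ∎

Since $\varepsilon$ is exponentially small, we can now fix $J$ so that

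$$26H\varepsilon<\eta,\qquad \Pi\varepsilon\le1.\tag{4.3}$$

Put $\bar\omega=\max_{c,b}|\omega_c(b)|$, and choose a rational $\delta>0$ with $\delta\Pi(5+\bar\omega)\le H\varepsilon$.

For a vector $W=(W_c)$ indexed by words, put $U(s)=\varepsilon W_{c_s}$ and

$$\Phi_a(W)=\begin{cases}T_a(U)&c(a)\text{ fine},\\T_a(U)-\delta W_{c(a)}&\text{otherwise.}\end{cases}$$

The affine map $\Phi=(\Phi_a)_{a\ne o}$ is a bijection. The rows $a=d_{s,J}$ are strictly diagonally dominant and determine $U$, and each other row determines one further coordinate. We use $W=\Phi^{-1}(\text{scores})$ as coordinates for the scores of $p$.

Let $v_c$ be the number of copies of $c$ that the opponent completes per period through key, flag and ramp control moves, first halves of jobs, and output moves in the closing section. It does not depend on states or poll results. Put $\mu_c=v_c+K_c/2$ and

$$\Delta_c(b)=\omega_c(b)-\mu_c/\Pi.$$

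Let $\sigma_r\in\{1,-1\}$ be the move of $A_r$. When the opponent plays $b$, the *nominal increment* of $W_c$ is

$$\Delta_c(b)-\frac{\sigma_r}{4\Pi}\quad\text{if }p=1,\ c=c_{y_r};\qquad\Delta_c(b)\quad\text{otherwise.}\tag{4.4}$$

Define the payoff of $o$ to be zero, and the payoff of $a$ to be the linear part of $\Phi_a$ applied to (4.4). These are rational polymatrix payoffs for players 1 and 2.

**Definition.** The *balance* of a word $c$ is

$$w_c=W_c-\omega_c(\text{the opponent's letters in unfinished words}).$$

Scores are *ready* in state $q$ if all balances of both players lie in $(-\frac12,\frac12)$, computed for the beginning of cell 0 in state $q$.

By (3.2),

$$U(s)=\bar U(s)+\varepsilon w_{c_s}.\tag{4.5}$$

**Theorem 4.2. Self-Repair.** *Suppose players 1 and 2 start from ready scores and always choose a strategy of maximal score. Suppose each increment of each $W_c$ differs from (4.4) by at most $1/(100\Pi)$. Then, whatever $A_1$ and $A_2$ do:*

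*(a) Until halting, play follows the schedule, both players' scores are bounded by a constant of the construction, and $\|U-\bar U\|_\infty\le3\varepsilon$.*

*(b) If $\sigma_r$ is constant during 100 consecutive periods of the schedule, the number of these periods with input bit $r$ equal to 1 is within 6 of $50+25\sigma_r$.*

*(c) If the schedule halts, both players eventually play $u_*$ forever. Against $u_*$, its score gains at least $1/4$ per step on every other score.*

*Proof.* (a) We argue by induction on time. Suppose the schedule has been followed so far.

The balance $w_c$ rises by one when the opponent completes a copy of $c$. Otherwise it changes only through the drift terms in (4.4) and the error. Between two consecutive polls of the strategy $a$ with $c(a)=c$, its total change is

$$K_c\big(\text{result}-\tfrac12\big)+\xi,\qquad|\xi|\le\tfrac14K_c+\tfrac1{100}.\tag{4.6}$$

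Apart from the error, $\xi$ is nonzero in two cases only. For the word $u_sd_s$ of a state token, it counts at most $P=K_c/4$ copies made by control moves. For $p=1$ and $c=c_{y_r}$, it is minus a quarter of the mean of $\sigma_r$. So result 1 raises the balance and result 0 lowers it, in each case by at most $K_c$.

We claim that fine balances have absolute value at most 2 at their polls and at most 3 at all times. Within $\Pi$ steps they vary by at most 1, which covers the time up to the first poll. At a poll, Lemma 4.1, (4.5) and the induction hypothesis give the polled strategy the score

$$\varepsilon(-Hw_c+e),\qquad |e|\le6NP<H.$$

The result is therefore 0 if $w_c>1$ and 1 if $w_c<-1$. With (4.6), this proves the claim. It follows that $\|U-\bar U\|_\infty\le3\varepsilon$ and

$$|T_a(U)-T_a(\bar U)|\le6H\varepsilon\quad\text{for all }a.$$

Now let $c$ be any other word. At its poll, $W_c=w_c$ by (S2). The result is 0 if $\delta w_c>6H\varepsilon$ and 1 if $\delta w_c<-6H\varepsilon$. The balance varies by at most $2\Pi$ within $\Pi$ steps. Hence (4.6) gives $|w_c|\le6H\varepsilon/\delta+3\Pi$ at polls, and $|w_c|\le6H\varepsilon/\delta+5\Pi$ at all times. By (S1) and the choice of $\delta$, we get $\delta|W_c|\le7H\varepsilon$.

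Every score is thus within $13H\varepsilon<\eta/2$ of $T_a(\bar U)$. By Lemma 4.1, the next step also follows the schedule.

(b) Sum (4.6) over the 99 intervals between the 100 polls. The balance changes by at most 4, the errors total less than 1, and the last bit differs from $\frac12+\frac14\sigma_r$ by less than 1.

(c) In the halting cell, count each play of $u_*$ as an unfinished letter. The estimates of (a) remain valid through step 7. So does the proof of Lemma 4.1, except for the nonnegative term $U(*)/3$ in the trigger of $u_*$.

In steps $1,\dots,7$, player 2 therefore plays either the ramp move or $u_*$. Player 1 sees $\nu<10$ and plays $u_*$. At step 7, player 2 sees level 6 on $*$. His trigger for $u_*$ is then at least $-1-\frac12-\frac1{100}+2$, while his other triggers are at most $\frac1{100}$. So both players play $u_*$ in that step.

Whenever the opponent plays $u_*$, the score of $a$ changes by the coefficient of $U(*)$ in $T_a$, up to an error of $3H\varepsilon<1/100$. Apply Lemma 3.1(b) to a cell of block 0. It shows that this coefficient is at least $\frac13-\frac1{100}$ for $u_*$, and at most $\frac1{100}$ for every other strategy. Thus $u_*$ gains at least $1/4$, and both players keep playing it. ∎

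## 5. MATCHING PENNIES AS A COUNTER

Players $A_r$ and $B_r$ have moves $\sigma_r,\tau_r\in\{1,-1\}$. The reference strategy $-1$ has payoff zero. When player 1 plays $b$, the payoffs of strategy $+1$ are

$$A_r:\ \ \tau_r+\frac{\Pi}{10}\,\varepsilon\Delta_{c_{y_r}}(b)+3\varepsilon\Delta_{c_*}(b),\qquad\qquad B_r:\ \ -\sigma_r.\tag{5.1}$$

Here $\Delta$ refers to the coordinates of player 2, which record the moves of player 1. This completes a rational polymatrix game $G_0$.

Let $\mathcal U$ be the ball of radius $\rho$ about $G_0$ in the space of *all* games on $\mathcal T$. We shrink $\rho$ finitely many times below. By Lemma 2.1, we may assume that the increments satisfy the hypothesis of Theorem 4.2 throughout $\mathcal U$.

Let $a^*$ be the profile in which players 1 and 2 play $u_*$, each $A_r$ plays $+1$ and each $B_r$ plays $-1$. Against $u_*$, the first expression in (5.1) exceeds 1. Together with Theorem 4.2(c), this makes $a^*$ a strict equilibrium throughout $\mathcal U$.

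**Lemma 5.1.** *For small $\rho$, each $\Psi_G$ with $G\in\mathcal U$ has a uniformly Lipschitz inverse. Its image of the completely mixed profiles contains a fixed ball about zero. In particular, $G$ has a unique completely mixed equilibrium $x^*(G)$.*

*Proof.* On the affine hull of the strategy space, $\Psi_{G_0}$ is an affine bijection. The entries of player 2 determine $x^{(1)}$, and those of $B_r$ determine $x^{(A_r)}$. Then those of $A_r$ determine $x^{(B_r)}$, and those of player 1 determine $x^{(2)}$.

At its zero, $A_r$ and $B_r$ mix equally. The non-null part of the strategy of each of players 1 and 2 has the form $\sum_c\mu_c\,c/\Pi$, whose entries are positive. Their sum is less than one, because $\mu_c<v_c+K_c$ and a period has room for $v_c+K_c$ copies of all the words. So the zero is completely mixed.

The assertions follow because $\Psi_G$ is $C^1$-close to $\Psi_{G_0}$ on the compact convex strategy space. ∎

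Fix $r$ and drop it from the notation. Let $z,z'$ be the scores of $+1$ for $A$ and $B$, and let $y(t)$ be player 1's level of the output token.

**Lemma 5.2.** *For small $\rho$, each $G\in\mathcal U$ has constants $\alpha_\pm,\beta_\pm\in(0.99,1.01)$ with the following property. If players 1 and 2 start from ready scores, then until halting*

$$z=\zeta+\frac{\Pi}{10}\,y+\theta,\qquad|\theta|\le5,$$

*where, exactly,*

$$\zeta(t+1)-\zeta(t)=\tau\alpha_\tau,\qquad z'(t+1)-z'(t)=-\sigma\beta_\sigma.\tag{5.2}$$

*Proof.* The equation for $z'$ holds because $A$ is the only neighbour of $B$.

Player 1 is the only neighbour of player 2. So the scores of player 2 are $S=tLx^{(1)}$ for a fixed matrix $L$, which is invertible on vectors with sum zero. Let $\bar x$ be the mixed strategy with $L\bar x=0$. Then $t(x^{(1)}-\bar x)=L^{-1}S$, which is bounded by Theorem 4.2(a).

The payoff difference of $A$ is a bilinear form $F(x^{(1)},x^{(B)})$. Hence

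$$z=F(\bar x,tx^{(B)})+F(L^{-1}S,x^{(B)}).$$

The first term has increments $F(\bar x,\tau)$. These are two constants, equal to $\tau$ when $G=G_0$.

For $G=G_0$, the second term equals $\frac{\Pi}{10}U(y_r)+3U(*)$ plus a fixed constant, where $U$ belongs to player 2. Since $S$ is bounded, this remains true within 1 for small $\rho$. Let $\zeta$ be the first term plus that constant. Then (S1), (4.3) and Theorem 4.2(a) give

$$|\theta|\le1+3+3\varepsilon(\Pi/10+3)\le5.\qquad∎$$

This lemma is where the network is used. A perturbation changes the four speeds, but it cannot change the form of (5.2). Define

$$\mathcal E=\beta_{\operatorname{sgn}\zeta}|\zeta|+\alpha_{\operatorname{sgn}z'}|z'|,\qquad D=\frac{1/\alpha_++1/\alpha_-}{\beta_+}\cdot\frac{\mathcal E}{\Pi}.$$

A *crossing* is a passage of $\zeta$ through the interval $[-\Pi/10-5,\,5]$. A *stay* is the time between two crossings.

**Lemma 5.3.** *In the setting of Lemma 5.2, as long as $D>800$:*

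*(a) Upward and downward crossings alternate, and each takes less than a period. During a stay above the interval $\sigma=1$, and its length is within one period of $D$ periods. During a stay below, $\sigma=-1$, and its length exceeds 700 periods. A stay changes $D$ by at most $10^{-4}$.*

*(b) If the switch is on throughout a crossing, $D$ changes by an amount between $0.35$ and $0.46$. It rises in a downward crossing and falls in an upward one. If the switch is off throughout, $D$ changes by at most $0.03$.*

*Proof.* Put $e=\operatorname{sgn}\zeta$. In a step during which neither $\zeta$ nor $z'$ meets zero, (5.2) gives

$$\mathcal E(t+1)-\mathcal E(t)=\tau\alpha_\tau\,(e\beta_e-\sigma\beta_\sigma).\tag{5.3}$$

This vanishes if $\sigma=e$. Any step changes $\mathcal E$ by less than 3.

(a) Outside the interval, $\sigma=e$. Inside it, $|z'|>300\Pi$, so $\tau$ is constant and $\zeta$ passes through monotonically. During a stay $z'$ is monotone, so at most two steps change $\mathcal E$.

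In a stay above the interval, $z'$ falls at speed $\beta_+$ from $\mathcal E/\alpha_+$ to $-\mathcal E/\alpha_-$, with endpoint errors below 20. In a stay below, it rises at speed $\beta_-$ between these values, with endpoint errors below $\Pi/5$. This gives the lengths.

(b) Suppose the switch is on. Consider the steps with $y=1$ and $-\Pi/10+5<\zeta<-2$. By (S3), their number is between $0.097\Pi$ and $0.102\Pi$. Each has $\sigma=1$ and $e=-1$, and so contributes $-\tau\alpha_\tau(\beta_++\beta_-)$ to $\mathcal E$. The crossing has at most $\Pi/1000+20$ other steps. The total change therefore has the sign of $-\tau$ and size between $0.18\Pi$ and $0.22\Pi$.

If the switch is off, all but $\Pi/1000+20$ steps contribute zero. Finally, $D\Pi/\mathcal E$ lies between $1.96$ and $2.05$. ∎

The numbers in Theorem 4.2(b) and Lemma 5.3 do not depend on the automaton. We can therefore choose the automaton now without circularity.

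## 6. UNIVERSALITY AND UNDECIDABILITY THEOREMS

We represent the value $m_r$ of counter $r$ by keeping $D_r$ near the target $D_r^*=1000(m_r+1)$. The automaton stores the current program line of $\mathcal M$ and each $m_r$ modulo 4. For each $r$ it does the following.

**Detection.** It keeps a presumed sign of $\sigma_r$ and the last 100 input bits. When the presumed sign is $+$, it declares a downward crossing as soon as at most 50 of these bits are 1. When the presumed sign is $-$, it declares an upward crossing as soon as at least 50 are 1. Each declaration reverses the presumed sign and suspends detection for 200 periods. A *cycle* runs from one upward declaration to the next.

**Measurement.** Let $\hat D$ be the number of periods from the start of the cycle to its downward declaration. The automaton records $\hat D$ modulo 4000, and whether $\hat D<1500$. This determines $\hat D-D^*$ whenever $|\hat D-D^*|<2000$.

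**Computation.** Suppose that, at the end of a cycle, the current program line concerns this counter and $|\hat D-D^*|\le250$. The automaton then executes the line, treating the counter as zero exactly when $\hat D<1500$, and updates the stored residue. It executes at most one line per period, and enters a halting state when the program halts.

**Correction.** It next compares $\hat D$ with the possibly updated target. If $\hat D<D^*$, it keeps the switch on during the coming cycle exactly while the presumed sign is $+$. Otherwise it keeps the switch on exactly while the presumed sign is $-$.

All this requires finitely many states. Build $G_0$ and $\mathcal U$ from this automaton.

**Definition.** Scores are *admissible* for the input $m$ if the following hold.

- The scores of players 1 and 2 are ready. The state is at the first program line, stores the residues of $m$, and has just begun a cycle of each counter.
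- For each $r$, we have $50\Pi<z_r<60\Pi$, $z_r'>0$ and $|D_r-1000(m_r+1)|<1$, where $D_r$ is computed with $z_r$ in place of $\zeta_r$.

Let $\Omega(G,m,t_0)$ be the set of completely mixed $x$ for which $t_0\Psi_G(x)$ is admissible.

*Proof of Theorem 2.2.* Admissible scores form a nonempty open set and have size $O(1+m_1+m_2)$. By Lemma 5.1, $\Omega(G,m,t_0)$ is open and nonempty once $t_0\ge C(1+m_1+m_2)$.

Start from this set. Initially $|z-\zeta|\le5$, so each counter is placed as if an upward crossing had occurred between 49 and 61 periods earlier. We show by induction over cycles that $D>890$ at all times, and that $|D-D^*|\le1350$ at the ends of cycles.

By Theorem 4.2(b), after 100 periods of a stay at least 69 of the last 100 bits are 1 if $\sigma=1$, and at most 31 if $\sigma=-1$. This count changes by at most one per period, and stays last more than 700 periods. So there are no false declarations, and each crossing is declared between 15 and 105 periods after it occurs. In particular, the switch is constant during each crossing.

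Lemma 5.3 now gives $|\hat D-D|\le100$ at the end of the cycle. It also shows that the cycle moves $D$ by an amount between $0.3$ and $0.5$. The movement is upward if the preceding comparison found $\hat D<D^*$, and downward otherwise. In the first cycle the direction does not matter.

While the target is unchanged, a distance $|D-D^*|$ above 100 therefore shrinks by at least $0.3$ in the next cycle. A distance of at most 100 becomes at most 101. A line is executed only when the distance is at most 350, and it moves the target by at most 1000. This preserves $|D-D^*|\le1350$.

Hence $|\hat D-D^*|\le1450$, and the comparisons modulo 4000 are correct. A downward correction is ordered only when $\hat D\ge1000$, so that $D\ge900$. This preserves $D>890$ and completes the induction.

For a fixed target, eventually $|\hat D-D^*|\le201$ at the end of every cycle. So the pending line is executed after finitely many periods. At that moment $|\hat D-1000(m_r+1)|\le250$, and the zero test is correct. The automaton thus follows the computation of $\mathcal M$ on $m$.

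Suppose $\mathcal M$ halts. By Theorem 4.2(c), players 1 and 2 eventually play $u_*$ forever. By (5.1) and Lemma 2.1, each $z_r$ then rises by at least $1/2$ per step. So $A_r$ eventually plays $+1$ forever, and then $B_r$ eventually plays $-1$ forever.

Suppose $\mathcal M$ does not halt. The scores of players 1 and 2 stay bounded. A cycle lasts at least $D$ periods and changes $D$ by at most $1/2$, so $D^2=O(t)$. Thus all scores are $O(\sqrt t)$, and $\Psi_G(x(t))=O(t^{-1/2})$. Lemma 5.1 finishes the proof. ∎

*Proof of Corollary 2.3.* Take $\mathcal M$ with undecidable halting set, and fix a rational $G\in\mathcal U$. The speeds in Lemma 5.2 are rational, so admissibility can be checked exactly at rational beliefs. Given $m$, we can find a rational point of $\Omega(G,m,t_0)$, for some $t_0$, by search. Deciding its limit would decide whether $\mathcal M$ halts on $m$. ∎

*Proof of Corollary 2.4.* Use the same machine, and give every player one additional strategy $\dagger$.

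Given $m$, extend $G_0$ as follows. Choose the payoffs against the neighbours' strategies $\dagger$ so that, at uniform beliefs and $t_0=1$, the scores of the original strategies are admissible for $m$. Then give each player's own $\dagger$ such low payoffs that it is strictly dominated. These conditions, and membership of the original subgame in $\mathcal U$, are given by strict inequalities between computable continuous functions. We can therefore compute a rational box $C_m$ of edge matrices on which they all hold.

In a game of $C_m$, no $\dagger$ is ever played. In a polymatrix game, the increments of the scores depend only on the moves. So play is the same as from a point of $\Omega$ with the same scores. Let $Y$ be the set of games in which beliefs converge to a strict equilibrium. Then $C_m\subset Y$ if $\mathcal M$ halts on $m$, and $C_m\cap Y=\emptyset$ otherwise.

Outside countably many hyperplanes of games, no tie ever occurs. A strict equilibrium of a polymatrix game, once played, is played forever. Conversely, convergence to a strict equilibrium forces it to be played. Up to a null set, $Y$ is therefore the union of a computable sequence of open rational polyhedra, one for each finite history ending in a strict equilibrium.

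It follows that the Gaussian measures of $Y\cap C_m$ and $Y\setminus C_m$ can both be computably approximated from below. If their sum were computable, both would be computable, uniformly in $m$. The first is either zero or the positive, computable measure of $C_m$. We could then decide halting, a contradiction. ∎

## 7. CONCLUSIONS

A fictitious player forgets the order of past events and never looks ahead. Six such players can nevertheless run any program, and their payoffs need not be specified exactly for them to do so. Initial beliefs select the equilibrium in these games, but no algorithm can read off the selection. Removing a nowhere dense or null set of games on the tree does not remove the universal ones.

Corollary 2.3 extends to every network containing $\mathcal T$ as an induced subgraph. Give the other players strictly dominant strategies and initial beliefs concentrated on them. The remaining game is a game on $\mathcal T$.

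The result has three limits. Players 1 and 2 have very many strategies. The perturbations must respect the network, since Lemma 5.2 uses its missing edges; we do not know whether an open set of unrestricted games can be universal. Finally, the construction uses discrete simultaneous moves near a point where all players are indifferent. Gottinger's approximation theorem excludes such points, and we make no claim about continuous fictitious play.

## References

Andrade, G.P., R. Frongillo and G. Piliouras, "No-Regret Learning in Games is Turing Complete", arXiv:2202.11871, 2022.

Brown, G.W., "Iterative Solution of Games by Fictitious Play", in *Activity Analysis of Production and Allocation* (T.C. Koopmans, Ed.), Wiley, New York, 1951.

Cotler, J. and S. Rezchikov, "Computational Dynamical Systems", arXiv:2409.12179, 2024.

Gács, P., "Reliable Computation with Cellular Automata", *Journal of Computer and System Sciences* 32, 1986, 15-78.

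Gottinger, H.W., "Game Dynamics and Bounded Rationality", Stratec, Munich.

Graça, D.S., M.L. Campagnolo and J. Buescu, "Computability with Polynomial Differential Equations", *Advances in Applied Mathematics* 40, 2008, 330-349.

Graça, D.S. and N. Zhong, "Robust Non-Computability of Dynamical Systems and Computability of Robust Dynamical Systems", arXiv:2305.14448, 2023.

Harris, C., "On the Rate of Convergence of Continuous-Time Fictitious Play", *Games and Economic Behavior* 22, 1998, 238-259.

Hirota, D., "When Basin Probabilities Become Noncomputable in Replicator Dynamics", arXiv:2612.02944, 2026.

Inose, H. and Y. Yasuda, "A Unity Bit Coding Method by Negative Feedback", *Proceedings of the IEEE* 51, 1963, 1524-1535.

Kearns, M., M.L. Littman and S. Singh, "Graphical Models for Game Theory", *Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence*, 2001.

Krishna, V. and T. Sjöström, "On the Convergence of Fictitious Play", *Mathematics of Operations Research* 23, 1998, 479-511.

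Minsky, M., *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

Moore, C., "Finite-Dimensional Analog Computers: Flows, Maps, and Recurrent Neural Networks", in *Unconventional Models of Computation*, Springer, 1998.

Robinson, J., "An Iterative Method of Solving a Game", *Annals of Mathematics* 54, 1951, 296-301.

Swenson, B., R. Murray and S. Kar, "On Best-Response Dynamics in Potential Games", *SIAM Journal on Control and Optimization* 56, 2018, 2734-2767.
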